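# Proportion of Nonzero Means under an Unknown Noise Law: Oracle Equivalence and the Sharp Limit of Uniform Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin (2008) showed that the proportion of nonzero means can be estimated consistently, even for faint signals, when the noise is exactly standard normal. In large-scale testing the null distribution is rarely known. We show that it need not be known at all, provided the tests have unequal precisions and the means are drawn independently of those precisions. The noise may be asymmetric or discrete, its characteristic function may have zeros, and the signals may have either sign.

We construct one estimator, which is also a finite-sample lower confidence bound under every noise law. We then determine how faint the signals can be, for every tail class. Let $q_k$ bound the upper $e^{-k}$-quantile of the absolute noise, and let the nonzero means have size at least $a_n$. In the dense and moderately sparse regimes, uniformly consistent estimation is possible if and only if
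$$a_n\sum_{k\le \log n}1/q_k\to\infty .$$
Our estimator attains this limit without knowing the noise or the $q_k$. No estimator improves on it, even one that is given the noise law.

In particular, Jin's signal strength suffices under every unknown sub-Gaussian noise. For regular noise laws we also recover the whole null distribution at a polynomial rate, which is nearly parametric when the design has two large groups.

**Keywords:** Empirical null, Fourier transform, Honest lower bound, Scaling invariance, Uniform consistency.

## 1 Introduction

Suppose that we observe
$$X_j=s_j\mu_j+z_j,\qquad j=1,\dots,n. \tag{1.1}$$
The *precisions* $s_j>0$ are known. The means $\mu_j$ are drawn from an unknown law $G$, the noise variables $z_j$ are drawn from an unknown law $P$, and all $2n$ variables are independent. Thus $X_j$ is the $z$-score of an effect $\mu_j$ measured with standard error $1/s_j$, and $P$ is the null distribution of the $z$-scores. We wish to estimate the proportion of nonzero means,
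$$\epsilon=\epsilon(G)=1-G(\{0\}).$$
Since $\epsilon$ may tend to $0$, consistency always means that $\hat\epsilon/\epsilon\to1$ in probability.

With $s_j\equiv1$ and $P=N(0,1)$, this is the hierarchical model of Jin (2008). He proved uniform consistency when $\epsilon\ge n^{\gamma-1/2}$ and the nonzero means have size at least $\log\log n/\sqrt{2\log n}$. He expected the method to extend to other known noise laws, and suggested that the Gaussian case is in a sense the hardest. We answer three questions.

1. Can faint signals be counted when the noise law is unknown?
2. How faint can they be, and what is lost by not knowing the noise?
3. Can the null distribution itself be recovered?

### 1.1 Counting signals under unknown noise: motivations

**The empirical null.** Efron (2004) observed that null $z$-scores often fail to be standard normal. The usual remedy is to fit a mean and a variance and to keep the Gaussian shape. For counting faint signals, the shape is decisive. For instance, the noise $0.9N(0,1)+0.1N(0,2)$ has exactly the law of standard normal noise plus $10\%$ signals.

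**Unequal precisions.** Precisions vary with allele frequency in association studies, and with sample size in collections of experiments. Empirical Bayes methods commonly take the effects to be independent of the precisions (e.g. Stephens, 2017). Under that assumption the variation is informative, because it rescales the signal and leaves the noise alone. LD score regression uses a related idea at the level of second moments (Bulik-Sullivan et al., 2015).

### 1.2 Ideas and a preliminary oracle for the proportion

Jin (2008, Section 1.2) motivates his construction by a thought experiment in which the signals are amplified and the noise is not. The proportion is invariant under this operation. In Model (1.1) the experiment has actually been carried out, and we can use it to eliminate the noise.

Let $g$ and $A$ be the characteristic functions of $G$ and $P$. An observation of precision $s$ has characteristic function
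$$\varphi_s(t)=A(t)\,g(st).$$
The factor $A$ cancels from $\varphi_{s'}/\varphi_s$, and these ratios telescope along a geometric sequence of frequencies.

**Theorem 1.1** *Let $0<s<s'$ and $\rho=s/s'$. Suppose that $\varphi_s$ vanishes only on a set of Lebesgue measure zero. Then, for almost every $t$,*
$$\Pi(t):=\prod_{k\ge0}\frac{\varphi_{s'}(\rho^kt)}{\varphi_s(\rho^kt)}=g(s't).$$
*Hence $\varphi_s$ and $\varphi_{s'}$ determine both $G$ and $P$, and*
$$\epsilon=\sup_{T>0}\Big\{1-\int_0^1 2(1-\xi)\,\mathrm{Re}\,\Pi(T\xi)\,d\xi\Big\}.$$

Theorem 1.1 is elementary and is proved in Section 6. The difficulty is stability. The oracle divides by functions that may be extremely small on unknown sets, and no two precisions in the sample need coincide. The error must nevertheless be small relative to a proportion that may be close to $n^{-1/2}$.

### 1.3 Content of this paper

Section 2 defines the estimator, determines the limit of uniform consistency, and reviews related work. Section 3 estimates the null distribution and applies the result to false discovery proportions. Section 4 compares our estimator with Jin's. Section 5 discusses the scope of the results, and Section 6 contains all proofs.

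## 2 Main results

Throughout, $n\ge3$. We say that the design satisfies **Condition (D)** if, for fixed constants $K>1$ and $v>0$,
$$1\le s_j\le K\ \text{ for all } j,\qquad \frac1n\sum_{j}\Big(\log s_j-\frac1n\sum_i\log s_i\Big)^2\ge v^2 .$$
The design is otherwise arbitrary.

As in Jin (2008), the means lie in an $\ell^1$-ball: $\int|u|\,dG(u)\le r$. We take $1\le r\le\sqrt n$, and in asymptotic statements $r=n^{o(1)}$. The choice $r=\log n$ eventually covers every fixed ball.

### 2.1 The estimator and a finite-sample bound

A *group* is a nonempty set $I$ consisting of all indices $j$ for which $s_j$ lies in some interval. For a function $f$, write
$$f_I(t)=\frac1{|I|}\sum_{j\in I}f(s_jt),\qquad \varphi_{n,I}(t)=\frac1{|I|}\sum_{j\in I}e^{itX_j}.$$
Then $E\varphi_{n,I}=Ag_I$. So for any two groups, $\varphi_{n,I}\,g_J-\varphi_{n,J}\,g_I$ has mean zero. This relation is linear in $G$ and does not involve $P$.

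We measure departures from it with the scale-invariant weight $dt/t$. Set
$$\|f\|^2=\frac1{2\log n}\int_{1/n}^n|f(t)|^2\frac{dt}t,\qquad \delta_I=\frac{1+\sqrt{6\log n}}{\sqrt{|I|}}.$$
Let $\mathcal C_n$ be the set of laws $\tilde G$, with characteristic function $\tilde g$, such that $\int|u|\,d\tilde G\le r$ and
$$\|\varphi_{n,I}\,\tilde g_J-\varphi_{n,J}\,\tilde g_I\|\le\delta_I+\delta_J\quad\text{for all groups }I,J. \tag{2.1}$$
Our estimator is
$$\hat\epsilon_n=\min\{\epsilon(\tilde G):\tilde G\in\mathcal C_n\}. \tag{2.2}$$

This is a convex program. The minimum is attained, because $\mathcal C_n$ is weakly compact and $\epsilon(\cdot)$ is lower semicontinuous. Let $\hat G_n$ be a minimizer and $\hat g$ its characteristic function. If $\mathcal C_n$ is empty, take $\hat G_n$ to be the point mass at $0$ and set $\hat\epsilon_n=0$.

**Theorem 2.1** *For every design, every noise law $P$, and every $G$ in the ball, there is an event $\Omega_n$ of probability at least $1-1/n$ on which $G\in\mathcal C_n$. In particular, $\hat\epsilon_n\le\epsilon$ on $\Omega_n$.*

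The accuracy of this lower bound depends on the frequencies at which the data carry almost no information. Define the *blind measure*
$$b(T,\lambda)=\int_0^T\mathbf 1\{\min(|A(t)|,|g(t)|)\le\lambda\}\frac{dt}t .$$
Let $H$ be the law of $\mu_j$ given $\mu_j\ne0$.

**Theorem 2.2** *Assume (D) and $\epsilon>0$. There is a constant $C=C(K,v)$ such that on $\Omega_n$, for all $0<T\le n$ and $0<\lambda<1$,*
$$0\le1-\frac{\hat\epsilon_n}\epsilon\le\int\min\Big\{1,\frac4{(Tu)^2}\Big\}dH(u)+C\,b(KT,\lambda)+C\,\frac{(\log n)^{3/2}+rT}{\lambda^3(n\epsilon^2)^{1/3}}. \tag{2.3}$$

The quantities $T$ and $\lambda$ appear only in the analysis, so the estimator needs no bandwidth. Since $|g|\ge1-2\epsilon$, the function $g$ does not contribute to the blind measure when $\lambda<1-2\epsilon$.

From now on, fix $0<\gamma<1/2$ and $0<\epsilon_*<1/2$.

**Corollary 2.1** *Assume (D). Fix $H$ and $P$, and suppose that $A$ vanishes only on a null set. Then $\hat\epsilon_n$ is consistent in each of the following cases:*

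*(a) $n^{\gamma-1/2}\le\epsilon\le\epsilon_*$;*

*(b) $\epsilon\in(0,1]$ is fixed and $g$ vanishes only on a null set.*

### 2.2 The limit of uniformly consistent estimation

Let $q=(q_k)_{k\ge1}$ be any nondecreasing sequence of positive numbers. Define the tail class
$$\mathcal P(q)=\{P:\ P(|z|>q_k)\le e^{-k}\text{ for all }k\ge1\},$$
and put
$$R(L)=\sum_{k=1}^L\frac1{q_k},\qquad R_n=R(\lfloor\log n\rfloor).$$
Every tight family of laws lies in such a class. The next theorem shows that the tail bound alone controls the blind frequencies.

**Theorem 2.3** *There is an absolute constant $C$ such that for every $q$, every $P\in\mathcal P(q)$, every integer $L\ge2$ and every $T>0$,*
$$\int_0^T\mathbf 1\{|A(t)|\le e^{-L}\}\frac{dt}t\le C\Big(\frac T{R(L)}\Big)^{1/2}.$$

We consider the parameter sets
$$\mathcal G_n(a)=\Big\{G:\ \int|u|\,dG\le r,\ \ G(0<|u|<a)=0,\ \ \epsilon(G)\ge n^{\gamma-1/2}\Big\},$$
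$$\Theta_n(a,q)=\big\{(G,P):\ G\in\mathcal G_n(a),\ P\in\mathcal P(q),\ \text{and either }\epsilon(G)\le\epsilon_*\text{ or }G\in\mathcal P(q)\big\}.$$
Thus most of the means may be nonzero, provided they obey the same tail bound as the noise. The following is our main result.

**Theorem 2.4** *Assume (D), fix any $q$, and let $a_n>0$. Uniformly consistent estimation of $\epsilon$ over $\Theta_n(a_n,q)$ is possible if and only if $a_nR_n\to\infty$. More precisely:*

*(i) There is a constant $C=C(K,v,\gamma)$ such that for all large $n$ and all $(G,P)\in\Theta_n(a_n,q)$, with probability at least $1-1/n$,*
$$0\le1-\hat\epsilon_n/\epsilon\le C(a_nR_n)^{-2/5}+n^{-\gamma/4}.$$

*(ii) Suppose that $a_nR_n\not\to\infty$. Then there are $c>0$ and laws $P_n\in\mathcal P(q)$ such that every estimator $\tilde\epsilon_n$, even one that uses $P_n$, satisfies*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G_n(a_n),\ \epsilon(G)\le\epsilon_*}\Pr\nolimits_{G,P_n}\{|\tilde\epsilon_n/\epsilon(G)-1|>c\}\ge1/2 .$$

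So the critical signal size is $1/R_n$, whether or not the noise is known. Here are some examples.

| Noise class | $q_k$ | Order of the critical signal size |
|---|---|---|
| Bounded | $1$ | $1/\log n$ |
| Sub-Gaussian | $\sqrt{2k}$ | $1/\sqrt{\log n}$ |
| Tails $e^{-x^\beta}$, $\beta>1$ | $k^{1/\beta}$ | $(\log n)^{-(1-1/\beta)}$ |
| Sub-exponential | $k$ | $1/\log\log n$ |
| Tails $e^{-x^\beta}$, $\beta<1$ | $k^{1/\beta}$ | $1$ |

Signals of a fixed size can be counted uniformly over a tail class exactly when $\sum_k1/q_k=\infty$. A bound on the variance of the noise is therefore not enough.

### 2.3 Adaptation to the individual noise law

A particular noise law may be much easier than the worst member of its tail class. The same estimator takes advantage of this.

**Theorem 2.5** *Assume (D). Suppose that $P$ has a finite absolute moment of some positive order, and that for positive constants $\beta,c_1,\dots,c_4$,*
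$$c_1e^{-c_2|t|^\beta}\le|A(t)|\le c_3e^{-c_4|t|^\beta}.$$
*If $a_n(\log n)^{1/\beta}\to\infty$, then $\hat\epsilon_n$ is uniformly consistent over $\{G\in\mathcal G_n(a_n):\epsilon(G)\le\epsilon_*\}$. Otherwise no estimator is, even if $P$ is known.*

The theorem covers normal noise with $\beta=2$, and stable noise of index $\beta$. It also covers Student, logistic and Gumbel noise with $\beta=1$.

### 2.4 Recent work on estimating the proportion

**Known or Gaussian noise.** Jin and Cai (2007) and Cai and Jin (2010) extend the Fourier method to a Gaussian null with unknown mean and variance. Carpentier and Verzelen (2019) find the optimal separation distances for testing sparsity in Gaussian noise, including the scale $(\log n)^{-1/2}$. X. Chen (2019) extends Jin's construction to other known families, among them location families whose characteristic functions do not vanish. The lower bounds of Genovese and Wasserman (2004), Meinshausen and Rice (2006), and Patra and Sen (2016) also use a known null.

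**Unknown noise.** Arias-Castro and Jiang (2021) estimate the largest symmetric, monotone or log-concave component of a mixture. In general this gives only a bound on the proportion. Xiang et al. (2026) study local false discovery rates under an unknown symmetric null. Deconvolution with unknown noise has been treated under symmetry by Delaigle and Hall (2016), and for multivariate signals by Gassiat, Le Corff and Lehéricy (2022).

Model (1.1) is also a regression with independent random intercept and slope. Beran and Hall (1992) estimate both laws through their moments; see also Beran and Millar (1994). Telescoping products of characteristic functions occur in related problems (Belomestny, 2003). We therefore do not claim the identification in Theorem 1.1 as new. To our knowledge, the contributions here are the uniform theory for the proportion, the limit in Theorem 2.4, and the rates in Theorem 3.1.

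**Borrowed ideas.** Minimizing a functional over a confidence set follows Donoho (1988). For proportions under known noise, see Cai, Jin and Low (2007) and Brennan, Vinayak and Jamieson (2020). Relation (2.1) resembles the cross-relation of blind channel identification (Xu et al., 1995).

Theorem 2.3 is a quantitative relative of the Levinson–Beurling uniqueness theorems (Koosis, 1988, Chapter VII). Small level sets of the noise characteristic function were used in deconvolution by Trong et al. (2014). Our least favorable noise uses the product construction of Ingham (1934).

## 3 Estimating the null distribution

Let $I_0=\{1,\dots,n\}$. Among laws with first absolute moment at most $\sqrt n$, let $\hat P_n$ be one whose characteristic function $\hat A$ minimizes $\|\varphi_{n,I_0}-\hat A\,\hat g_{I_0}\|$. In this section $r$ is fixed.

**Theorem 3.1** *Assume (D). Suppose that $P$ has a finite mean and a density of bounded variation, and that $|A|$ is nonincreasing on $[0,\infty)$. There is a constant $C$ such that for all large $n$ and all $G$ in the ball with $\epsilon(G)\le\epsilon_*$, with probability at least $1-1/n$,*
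$$\sup_x|\hat P_n(-\infty,x]-P(-\infty,x]|\le Cn^{-1/3}(\log n)^{5/2}.$$
*If two fixed values are each taken by at least a fixed positive fraction of the $s_j$, then $n^{-1/3}$ can be replaced by $n^{-1/2}$.*

No condition on signal strength is needed. The assumptions hold for normal, Laplace, logistic and Gumbel noise, and for Student noise with finite mean.

With equal precisions and a fixed proportion, even the two parameters of a Gaussian null can be estimated only at logarithmic minimax rates (Cai and Jin, 2010; Kotekal and Gao, 2024). With unequal precisions, the entire null distribution can be estimated at a polynomial rate.

### 3.1 Connection with FDR-controlling procedures

Consider rejection regions $B=(-\infty,x_1]\cup(x_2,\infty)$. Let $N_0(B)=\#\{j:\mu_j=0,\ X_j\in B\}$ be the number of false discoveries.

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that $\hat\epsilon_n$ is consistent and that the bound in that theorem is $o(\epsilon)$. Then*
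$$\sup_B\big|n(1-\hat\epsilon_n)\hat P_n(B)-N_0(B)\big|=o_p(n\epsilon).$$

So the false discovery proportion can be estimated consistently for any data-driven thresholds that make at least a constant multiple of $n\epsilon$ discoveries. The same holds for the fraction of signals captured, which is the quantity studied in Jin (2008, Section 3.1).

## 4 Comparison to Jin's estimator

Take $q_k=\sqrt{2k}$. Then $\mathcal P(q)$ contains $N(0,1)$, and $R_n\sim\sqrt{2\log n}$. Jin's signal strength gives $a_nR_n\sim\log\log n$. Theorem 2.4 therefore keeps his conditions on sparsity, signal strength and the $\ell^1$-norm, and allows any unknown sub-Gaussian noise.

In exchange, we require Condition (D) and random means independent of the design. For proportions above $\epsilon_*$ we also require a tail bound on the means.

Some variation in precision is necessary. If $s_j\equiv1$, then $(G,P)$ gives the same data as a model with no signal and noise $P*G$. A lower confidence bound valid for all noise laws must then equal zero with its nominal probability.

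The difference is visible for the noise $0.9N(0,1)+0.1N(0,2)$ with no signal. Jin's estimator converges to $0.1$, by his Corollary 3.1. Ours equals $0$ with probability at least $1-1/n$.

Theorems 2.4 and 2.5 also make precise the suggestion that Gaussian noise is the hardest. In terms of the order of the critical signal size, it is the hardest sub-Gaussian noise. The sub-exponential class is strictly harder.

## 5 Discussion

Unequal precisions can replace knowledge of the noise law in counting signals. Over every tail class, the replacement leaves the order of the critical signal size unchanged.

The assumption that the means are independent of the precisions is substantive, and it fails in some applications (J. Chen, 2022). The assumption of one null law for all $z$-scores is also substantive. By Theorem 2.1, an empty set $\mathcal C_n$ rejects the model, including the $\ell^1$ bound, at level $1/n$.

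Several questions remain open. When $|A|$ decays polynomially, as for Laplace noise, (2.3) gives consistency for algebraically small signals, but we do not claim the optimal exponent. Nor do we claim that the exponent $2/5$ in Theorem 2.4 or $1/3$ in Theorem 3.1 is optimal. We have not treated the very sparse regime $\epsilon\ll n^{-1/2}$, and we report no numerical study.

## 6 Proofs

We use Jin's triangle kernel
$$\psi(u;T)=\int_0^12(1-\xi)\cos(uT\xi)\,d\xi=\frac{2(1-\cos uT)}{(uT)^2}.$$
It satisfies $\psi(0;T)=1$ and $0\le\psi(u;T)\le\min\{1,4/(uT)^2\}$. Constants $C$ may change from line to line.

### 6.1 Proof of Theorem 1.1

For almost every $t$, none of the numbers $\varphi_s(\rho^kt)$ vanishes. The $k$th factor then equals $g(s'\rho^kt)/g(s'\rho^{k+1}t)$. The product of the first $N$ factors is $g(s't)/g(s'\rho^Nt)$, which tends to $g(s't)$.

This determines $g$, and then $A(t)=\varphi_s(t)/g(st)$, almost everywhere. Both are continuous, so both are determined everywhere.

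The expression in braces equals $\int[1-\psi(u;s'T)]\,dG(u)$. It is at most $\epsilon$, and it tends to $\epsilon$ as $T\to\infty$. $\square$

### 6.2 Proof of Theorem 2.1

Put $Y_I=\|\varphi_{n,I}-Ag_I\|$. By independence, $EY_I^2\le1/|I|$. Changing one observation changes $Y_I$ by at most $2/|I|$. The bounded differences inequality gives
$$\Pr\{Y_I>|I|^{-1/2}+x\}\le e^{-|I|x^2/2},$$
so $\Pr\{Y_I>\delta_I\}\le n^{-3}$. There are at most $n^2$ groups. Hence
$$\Omega_n=\{Y_I\le\delta_I\text{ for all groups }I\}$$
has probability at least $1-1/n$. On $\Omega_n$ the law $G$ satisfies (2.1), because
$$\varphi_{n,I}g_J-\varphi_{n,J}g_I=(\varphi_{n,I}-Ag_I)g_J-(\varphi_{n,J}-Ag_J)g_I .\qquad\square$$

For later use, put $D=g-\hat g$. Then $g_I\hat g_J-g_J\hat g_I=g_JD_I-g_ID_J$. Applying (2.1) to $\hat G_n$ shows that on $\Omega_n$,
$$\|A\,(g_JD_I-g_ID_J)\|\le2(\delta_I+\delta_J)\quad\text{for all groups }I,J. \tag{6.1}$$
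On $\Omega_n$ we also have $|D|\le4\epsilon$ and $D(0)=0$. Both $g$ and $\hat g$ are $r$-Lipschitz.

### 6.3 Proof of Theorem 2.2

We need two lemmas. Write $\Lambda=\log K$.

**Lemma 6.1** *Assume (D). For every integer $m\ge4\Lambda/v$ there are groups $I,J$ such that:*

*(a) $|I|,|J|\ge v^2n/(8\Lambda^2m)$;*

*(b) $\log(s_j/s_i)\ge v/2$ for all $i\in I$ and $j\in J$;*

*(c) two precisions in the same group differ by at most $K\Lambda/m$.*

*Proof.* Let $p$ be the fraction of the $n^2$ ordered pairs $(i,j)$ with $\log(s_j/s_i)\ge v$. The average of $\log^2(s_j/s_i)$ over all pairs is at least $2v^2$ and at most $v^2+2p\Lambda^2$. So $p\ge p_0:=v^2/(2\Lambda^2)$.

Split $[1,K]$ into $m$ cells of equal logarithmic length. Call a cell small if it holds fewer than $np_0/(4m)$ indices. Fewer than a fraction $p_0/2$ of the pairs involve a small cell. So some pair with $\log(s_j/s_i)\ge v$ involves no small cell. Its two cells define $I$ and $J$. $\square$

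For these groups, put $\ell=\mathrm{Ave}_{i\in I,j\in J}\log(s_j/s_i)\ge v/2$, and define
$$\langle f\rangle=\frac1\ell\,\mathrm{Ave}_{i\in I,j\in J}\int_{s_i}^{s_j}\Big[\int_0^12(1-\xi)f(\sigma T\xi)\,d\xi\Big]\frac{d\sigma}\sigma .$$
This is the integral of $f$ against a probability measure. The next lemma is a form of Frullani's integral.

**Lemma 6.2** *If $f$ is bounded and measurable, and $f(t)=O(t)$ as $t\downarrow0$, then*
$$\ell\,\langle f\rangle=\int_0^T(1-t/T)^2\,[f_J(t)-f_I(t)]\,\frac{dt}t .$$

*Proof.* A change of variable gives
$$\int_0^T\Big(1-\frac tT\Big)^2f(st)\frac{dt}t=\int_0^\infty\Big(1-\frac x{sT}\Big)_+^2f(x)\frac{dx}x .$$
Moreover,
$$\Big(1-\frac x{s_jT}\Big)_+^2-\Big(1-\frac x{s_iT}\Big)_+^2=\int_{s_i}^{s_j}2\Big(1-\frac x{\sigma T}\Big)_+\frac x{\sigma T}\,\frac{d\sigma}\sigma .$$
Integrate against $f(x)\,dx/x$ and average over $i$ and $j$. $\square$

We now prove the theorem. Write $b=b(KT,\lambda)$ and
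$$\eta=\frac{(\log n)^{3/2}+rT}{\lambda^3(n\epsilon^2)^{1/3}},\qquad m=\big\lceil\max\{(n\epsilon^2)^{1/3},\,4\Lambda/v\}\big\rceil .$$
We may assume that $n\epsilon^2\ge1$ and $K\Lambda rT/m\le\lambda/2$. Otherwise $\eta$ is bounded below by a constant, and (2.3) is trivial. Take $I,J$ from Lemma 6.1. Then
$$\delta_I+\delta_J\le C\sqrt{m\log n/n}\le C\epsilon\,(n\epsilon^2)^{-1/3}\sqrt{\log n}. \tag{6.2}$$
Let $W=D/g$ and $U=\min(|W|,1)$, with $U=1$ where $g=0$.

*Step 1: good frequencies.* Fix a precision $s$ from $I$ and a precision $s'$ from $J$. Call $t\in(0,T]$ *good* if $|A(t)|$, $|g(st)|$ and $|g(s't)|$ all exceed $\lambda$. The other frequencies have $dt/t$-measure at most $3b$.

Let $t$ be good. As $i$ ranges over $I$, the values $g(s_it)$ stay within $K\Lambda rt/m\le\lambda/2$ of $g(st)$. So these values and their average $g_I(t)$ have modulus at least $\lambda/2$. It follows that, for $i,i'\in I$,
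$$|W(s_it)|\le8\epsilon/\lambda,\qquad |W(s_it)-W(s_{i'}t)|\le Crt/(m\lambda^2). \tag{6.3}$$
Since $D=Wg$, we obtain
$$\Big|\frac{D_I(t)}{g_I(t)}-W_I(t)\Big|=\frac{\big|\mathrm{Ave}_{i\in I}\,W(s_it)\,[g(s_it)-g_I(t)]\big|}{|g_I(t)|}\le\frac{C\epsilon rt}{m\lambda^2}.$$
The same bounds hold for $J$. Therefore, at good frequencies,
$$|W_J-W_I|\le4\lambda^{-3}\,|A\,(g_JD_I-g_ID_J)|+C\epsilon rt/(m\lambda^2).$$

We integrate this against $dt/t$. For $t\ge1/n$, use (6.1), (6.2) and the inequality $\int_{1/n}^n|f|\,dt/t\le2\|f\|\log n$. For $t<1/n$, use $|g_JD_I-g_ID_J|\le4Krt$ and $r/n\le n^{-1/2}\le\epsilon(n\epsilon^2)^{-1/3}$. The result is
$$\int_{\rm good}|W_J-W_I|\,\frac{dt}t\le C\epsilon\eta . \tag{6.4}$$

*Step 2: an absolute error bound.* The map $x\mapsto\min(|x|,1)$ is $1$-Lipschitz. So (6.3) gives, at good frequencies,
$$|U_J-U_I|\le|W_J-W_I|+Crt/(m\lambda^2).$$
At the other frequencies $|U_J-U_I|\le1$. Lemma 6.2 and (6.4) yield
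$$\langle U\rangle\le C(b+\eta). \tag{6.5}$$

*Step 3: a relative error bound.* We claim that
$$|\langle D\rangle|\le C\epsilon(b+\eta). \tag{6.6}$$
If $\epsilon>1/4$, this follows from (6.5), because $|D|\le2U$.

Suppose that $\epsilon\le1/4$. Then $|g|\ge1/2$ everywhere, so $|W|\le8\epsilon\le2$ and $|W|\le2U$. Write $D=W+(g-1)W$. Lemma 6.2, applied to $W$ itself, and (6.4) give
$$\ell\,|\langle W\rangle|\le C\epsilon\eta+48\epsilon b .$$
Since $|g-1|\le2\epsilon$, we also have $|\langle(g-1)W\rangle|\le4\epsilon\langle U\rangle$. Together with (6.5), these bounds prove (6.6).

*Step 4: the proportion.* Let $\Psi(u)=\langle\cos(u\,\cdot)\rangle$. This is an average of $\psi(u;\sigma T)$ over values $\sigma\ge1$. So $\Psi(0)=1$ and $0\le\Psi(u)\le\min\{1,4/(uT)^2\}$. Hence
$$\mathrm{Re}\langle D\rangle=\int\Psi\,dG-\int\Psi\,d\hat G_n\le(1-\epsilon)+\epsilon\int\Psi\,dH-(1-\hat\epsilon_n).$$
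Thus $\epsilon-\hat\epsilon_n\le\epsilon\int\Psi\,dH+|\langle D\rangle|$, and (6.6) gives (2.3). $\square$

### 6.4 Proof of Corollary 2.1

Fix $T$. For small $\lambda$, the set defining $b(KT,\lambda)$ does not depend on $n$ and stays away from $0$. It decreases to a null set as $\lambda\downarrow0$, so $b(KT,\lambda)\to0$. In (2.3), let $n\to\infty$, then $\lambda\downarrow0$, and finally $T\to\infty$. $\square$

### 6.5 Proof of Theorem 2.3

The idea is that smallness of $A$ spreads toward the origin, where $A(0)=1$. We use the two-constants theorem in the following form. Suppose that $F$ is analytic and bounded by $1$ on a closed half-plane, and that $|F|\le e^{-c}$ on a subset $S$ of the boundary. Then $|F(\zeta)|\le e^{-c\omega}$, where $\omega$ is the harmonic measure of $S$ at $\zeta$.

Write $E_k=\{t\in\mathbb R:|A(t)|\le e^{-k}\}$, and let $|\cdot|$ denote Lebesgue measure. Define $\kappa\in[0,1/2]$ by $|E_L\cap[0,T]|=2\kappa T$. We show that
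$$\kappa\le C\,(T/R(L))^{1/2}. \tag{6.7}$$
The theorem follows by applying (6.7) with $2^{-i}T$ in place of $T$ and summing over the intervals $(2^{-i-1}T,2^{-i}T]$, $i\ge0$.

Assume that $\kappa>0$. For $|t|\le1/(2q_1)$,
$$\mathrm{Re}\,A(t)\ge(1-e^{-1})\cos(1/2)-e^{-1}>e^{-2}.$$
Hence $T\ge1/(2q_1)$.

*Step 1: a starting point.* Call $x$ a *$k$-point* if $|E_k\cap[x,x+y]|\ge\kappa y$ for all $0\le y\le T$. Let $x_0$ minimize $\Gamma(t)=|E_L\cap[0,t]|-\kappa t$ over $[0,T]$. We have $\Gamma(x_0)\le0$, while $\Gamma\ge0$ on $[T,2T]$. So $x_0$ minimizes $\Gamma$ over $[0,2T]$, and therefore $x_0$ is an $L$-point.

*Step 2: propagation.* Put $M=\lceil160\pi/\kappa\rceil$. Let $k\ge2$, let $x$ be an $Mk$-point, and set $\sigma=q_{Mk}$ and $y=\min(T,k/\sigma)$. We claim that
$$[x-y,x]\subset E_k. \tag{6.8}$$
Since $E_{Mk}\subset E_k$, this also makes $x-y$ a $k$-point.

Consider the entire function $f(\zeta)=\int_{|u|\le\sigma}e^{i\zeta u}\,dP(u)$. It satisfies $|f(\zeta)|\le e^{\sigma|\mathrm{Im}\,\zeta|}$. On the real line $|f-A|\le e^{-Mk}$, so $|f|\le2e^{-Mk}\le e^{-Mk/2}$ on $E_{Mk}$.

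The function $F_1(\zeta)=f(\zeta)e^{i\sigma\zeta}$ is bounded by $1$ on the upper half-plane. Let $\zeta$ lie on the segment $S=[x-2y,x+y]+iy$. The Poisson kernel at $\zeta$ is at least $1/(10\pi y)$ on $[x,x+y]$. So $E_{Mk}$ has harmonic measure at least $\kappa/(10\pi)$ at $\zeta$. Therefore
$$|F_1|\le e^{-\kappa Mk/(20\pi)}\le e^{-8k}\quad\text{on }S.$$

The function $F_2(\zeta)=f(\zeta)e^{-i\sigma\zeta-2\sigma y}$ is bounded by $1$ on $\{\mathrm{Im}\,\zeta\le y\}$, and $|F_2|=|F_1|$ on the boundary line. At a real point $t\in[x-y,x]$, the segment $S$ has harmonic measure at least $1/2$, because it contains $[t-y,t+y]+iy$. Thus $|F_2(t)|\le e^{-4k}$, and
$$|A(t)|\le e^{2\sigma y-4k}+e^{-Mk}\le2e^{-2k}\le e^{-k}.$$
This proves (6.8).

*Step 3: iteration.* Put $k_i=2M^i$, and let $N\ge0$ be the largest integer with $k_N\le L$. Starting from the $k_N$-point $x_0$, apply Step 2 with $k=k_{N-1},\dots,k_0$. We move to the left, inside $E_2$, through a total distance
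$$\sum_{i=1}^N\min(T,\,k_{i-1}/q_{k_i}).$$
Since $0\notin E_2$ and $0\le x_0\le T$, this distance is less than $T$. Hence $\sum_{i=1}^Nk_{i-1}/q_{k_i}<T$.

Now $q$ is nondecreasing and $L<k_{N+1}$, so
$$R(L)\le\frac{k_1}{q_1}+\sum_{i=1}^N\frac{k_{i+1}}{q_{k_i}}\le4MT+M^2T\le CT/\kappa^2 .$$
This is (6.7). $\square$

### 6.6 Proof of Theorem 2.4

*Part (i).* We may assume that $a_nR_n\ge1$. In (2.3), take
$$L=\lfloor(\gamma/9)\log n\rfloor,\qquad\lambda=e^{-L},\qquad T=R_n(a_nR_n)^{-4/5}.$$
Then $T\le R_n\le(\log n)/q_1$. The first term of (2.3) is at most $4(a_nR_n)^{-2/5}$. The last term is at most $n^{-\gamma/3+o(1)}$.

Since $1/q_k$ is nonincreasing, $R(L)\ge(\gamma/10)R_n$ for large $n$. By Theorem 2.3, the contribution of $A$ to $b(KT,\lambda)$ is at most $C(a_nR_n)^{-2/5}$. If $G\in\mathcal P(q)$, the contribution of $g$ obeys the same bound. If instead $\epsilon\le\epsilon_*$, that contribution vanishes for large $n$. This proves (i).

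*Part (ii).* We first construct two laws for the means whose characteristic functions agree at low frequencies.

**Lemma 6.3** *Suppose that $T_n$ is bounded away from $0$ and that $a_nT_n$ is bounded. Then, for large $n$, there are $G_0,G_1\in\mathcal G_n(a_n)$ such that:*

*(a) their proportions and first absolute moments tend to $0$;*

*(b) $\epsilon(G_1)/\epsilon(G_0)$ is a constant greater than $1$;*

*(c) their characteristic functions $g_0,g_1$ agree on $[-KT_n,KT_n]$.*

*Proof.* Put $h=\pi/(2KT_n)$, and fix an integer $M$ with $Mh\ge a_n$ for all $n$. The functions $1,\cos t,\dots,\cos Mt$ are linearly independent on $(\pi/2,\pi)$. So there is a real, even, smooth, $2\pi$-periodic function
$$\chi(t)=\sum_{k\in\mathbb Z}d_ke^{ikt}$$
that vanishes on $[-\pi/2,\pi/2]$ and has $d_0=1$ and $d_k=0$ for $1\le|k|\le M$. Since $\chi(0)=0$, we have $\sum_{k\ne0}d_k=-1$.

Put $\tau=n^{\gamma-1/2}$. At each point $kh$ with $k\neq0$, give $G_0$ mass $\tau d_k^+$ and $G_1$ mass $\tau d_k^-$. Give both an extra mass $\tau$ at $Mh$, and place the remaining mass at $0$.

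With $d=\sum_{k\ne0}d_k^+$, the two proportions are $\tau(d+1)$ and $\tau(d+2)$. The first absolute moments are $O(\tau h)$. Finally, $g_0(t)-g_1(t)=\tau\chi(ht)$, which vanishes for $|t|\le KT_n$. $\square$

We next construct the noise. Put $L=\lfloor\log n\rfloor$, $w=1/(10R_n)$, and $\operatorname{sinc}x=\sin x/x$. Let $P^\circ$ have density proportional to
$$f(x)=\operatorname{sinc}^2(x/w)\prod_{k=1}^L\operatorname{sinc}^2(ex/q_k).$$
Its characteristic function vanishes for $|t|\ge2/w+2eR_n$, and hence for $|t|\ge T_n:=26R_n$.

We have $\operatorname{sinc}^2x\ge1-x^2/3$ and $\sum_{k\le L}q_k^{-2}\le R_n^2$. These give $f\ge1/2$ on $[-w,w]$, so $\int f\ge w$. If $k\le L$ and $|x|>q_k$, each of the first $k$ factors in the product is at most $e^{-2}$. Thus
$$P^\circ(|z|>q_k)\le\frac{e^{-2k}}w\int_{|x|>q_k}\frac{w^2}{x^2}\,dx=\frac{2w}{q_k}e^{-2k}\le e^{-2k}.$$
Obtain $P_n$ from $P^\circ$ by moving all mass outside $[-q_L,q_L]$ to $0$. Then $P_n\in\mathcal P(q)$, and its total variation distance from $P^\circ$ is at most $e^{-2L}\le e^2n^{-2}$.

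Pass to a subsequence along which $a_nR_n$ is bounded, and take $G_0,G_1$ from Lemma 6.3. Under the noise $P^\circ$ they give identical laws for the sample, because every $s_j\le K$. Under $P_n$, the two laws of the sample are therefore within $2e^2/n$ in total variation.

Choose $c>0$ so that the intervals $[(1-c)\epsilon(G_i),(1+c)\epsilon(G_i)]$, $i=0,1$, are disjoint. The two error probabilities of any estimator then sum to at least $1-2e^2/n$. $\square$

### 6.7 Proof of Theorem 2.5

For the upper bound, take $\lambda=n^{-\gamma/9}$ and $T=c(\log n)^{1/\beta}$ in (2.3). If $c$ is small enough, then $b(KT,\lambda)=0$ for large $n$. The relative error is therefore at most $4/(a_nT)^2+o(1)$.

For the converse, pass to a subsequence along which $a_n(\log n)^{1/\beta}$ is bounded. Apply Lemma 6.3 with $T_n=C_0(\log n)^{1/\beta}$, where $C_0$ is chosen below.

The difference between the two densities of $X_j$ has Fourier transform $A(t)[g_0(s_jt)-g_1(s_jt)]$, which vanishes for $|t|\le T_n$. By Fourier inversion, this difference is bounded by $Ce^{-c_4T_n^\beta/2}$.

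Choose $p\in(0,1]$ with $E|z_j|^p<\infty$. By Markov's inequality, both laws of $X_j$ put mass $O(n^{-2})$ outside $[-n^{2/p},n^{2/p}]$. Their total variation distance is thus at most
$$Cn^{2/p}e^{-c_4T_n^\beta/2}+Cn^{-2}.$$
For large $C_0$ this is $O(n^{-2})$, uniformly in $j$. The two laws of the sample are then within $O(1/n)$, and we conclude as in Section 6.6. $\square$

### 6.8 Proof of Theorem 3.1 and Corollary 3.1

Work on $\Omega_n$. Both $g$ and $\hat g$ have real part at least $1-2\epsilon_*$. So $W=D/g$ is $C$-Lipschitz, with $W(0)=0$. Since the density of $P$ has bounded variation, $|tA(t)|\le C$.

Take $I,J$ from Lemma 6.1 with $m=\lceil n^{1/3}\rceil$. Fix precisions $s$ from $I$ and $s'$ from $J$, and put $\rho=s/s'\le e^{-v/2}$. By Lemma 6.1(c),
$$|W(s't)-W(st)|\le C\,|g_JD_I-g_ID_J|(t)+Ct/m .$$
Set $\Delta(t)=|A(t)|\,|W(s't)-W(st)|$ and $\theta_n=\delta_I+\delta_J+1/m$. Then (6.1) gives
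$$\|\Delta\|\le C\theta_n,\qquad \theta_n\le Cn^{-1/3}\sqrt{\log n}.$$

We telescope as in Theorem 1.1, using $|A(t)|\le|A(\rho^kt)|$. For $1/n\le t\le n$ this gives
$$|A(t)W(s't)|\le\sum_{k\ge0}\Delta(\rho^kt)\,\mathbf 1\{\rho^kt\ge1/n\}+C/n .$$
Only $O(\log n)$ terms are nonzero. Each has norm at most $\|\Delta\|$, because $dt/t$ is scale invariant. Since $|D_J(t)|\le|W(s't)|+Ct/m$, we obtain $\|AD_J\|\le C\theta_n\log n$.

Apply (6.1) to the pair $I_0,J$. As $|g_J|\ge1-2\epsilon_*$, it follows that $\|AD_{I_0}\|\le C\theta_n\log n$. Hence
$$\|\varphi_{n,I_0}-A\hat g_{I_0}\|\le C\theta_n\log n .$$
For large $n$, the law $P$ is a candidate in the definition of $\hat P_n$. Therefore $\|(\hat A-A)\hat g_{I_0}\|\le C\theta_n\log n$, and so $\|\hat A-A\|\le C\theta_n\log n$.

Let $p_{\max}$ be the supremum of the density of $P$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that
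$$\sup_x|\hat P_n(-\infty,x]-P(-\infty,x]|\le\frac2\pi\int_0^n|\hat A(t)-A(t)|\frac{dt}t+\frac{24\,p_{\max}}{\pi n}.$$
The integral over $(0,1/n)$ is at most $2n^{-1/2}$, by the bounds on the first moments. The rest of the integral is at most $C\theta_n(\log n)^2$. This proves the first claim.

For the second claim, let $I$ and $J$ be the two groups of constant precision. The terms in $1/m$ disappear, and $\theta_n\le C\sqrt{\log n/n}$.

For Corollary 3.1, the pairs $(\mathbf 1\{\mu_j=0\},z_j)$ are independent and identically distributed. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives
$$\sup_B|N_0(B)/n-(1-\epsilon)P(B)|=O_p(n^{-1/2}).$$
Also,
$$|(1-\hat\epsilon_n)\hat P_n(B)-(1-\epsilon)P(B)|\le|\hat\epsilon_n-\epsilon|+|\hat P_n(B)-P(B)|.$$
Each of these errors is $o_p(\epsilon)$, uniformly in $B$. $\square$
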